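\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=0.75in]{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[authoryear,round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\vc}{v^{\mathrm c}}
\newcommand{\ve}{v^{\mathrm e}}
\newcommand{\Lsp}{\Lambda^{\mathrm{sp}}}
\newcommand{\Esp}{E^{\mathrm{sp}}}

\title{Which Payoffs Survive a State Cost in the Repeated Prisoner's Dilemma?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the repeated Prisoner's Dilemma is played by deterministic finite automata, with long-run average payoffs and a cost $\lambda>0$ per state. Only finitely many payoffs then arise in pure equilibrium. We ask which ones, and how many. For symmetric play that cooperates in a fraction $x=a/q$ of the periods, in lowest terms, we show that the largest cost compatible with Nash equilibrium is asymptotic to $(R-P)F(x)/q$ as $a$ and $q-a$ both grow. Here $F(x)=x$ for $x\le1/2$ and $F(x)=1-1/(4x)$ for $x\ge1/2$. For exploitation cycles we find the threshold up to a factor depending on the stage game, under both Nash and semi-perfect equilibrium. As $\lambda\to0$, there are $\Theta(\lambda^{-2})$ Nash equilibrium payoffs, and we obtain the exact leading constant for the symmetric ones. The equilibrium payoff set approaches the Abreu--Rubinstein cross at Hausdorff distance $(1+o(1))\sqrt{(T-P)\lambda}$ in the maximum norm.
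\end{abstract}

\section{Introduction and Motivation}

When memory is costly, two agreements with almost the same value can be very different to sustain. Cooperating in half of all periods takes a cycle of length two. Cooperating in $501$ periods out of every $1000$ takes a cycle of length at least $1000$, and in equilibrium each player must pay for that many states.

\citet{mj2026} study the repeated Prisoner's Dilemma with a cost $\lambda$ per automaton state. They find the largest cost at which mutual cooperation is a Nash equilibrium payoff, and they observe that every positive cost leaves only finitely many equilibrium payoffs. We ask what this finite set looks like. Each payoff has its own threshold, the largest cost it can bear, and these thresholds describe the set at all costs at once.

One might expect a payoff to survive whenever its surplus over mutual defection pays for the states in its cycle. However, a player can also choose a machine of intermediate size, which follows part of the agreed play and accepts an occasional punishment. An equilibrium must deter this at every size simultaneously.

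For symmetric play with many periods of each kind, we show that the simple expectation is asymptotically right exactly when the players cooperate at most half of the time. At a higher frequency $x$, the most cost-resistant equilibria spend a fraction $(1-1/(2x))^2$ of their states on an introduction that is never revisited, and the threshold falls by this proportion (Propositions~\ref{prop:main} and~\ref{prop:anatomy}). We also find the order of the threshold for exploitation cycles (Proposition~\ref{prop:exploit}). These results give the growth rate of the number of equilibrium payoffs (Proposition~\ref{prop:count}) and the sharp speed at which they fill their limit set (Proposition~\ref{prop:rate}).

\section{Related Work}

\citet{rubinstein1986} introduced the machine game and semi-perfect equilibrium, and constructed equilibria with exploitation cycles. \citet{ar1988} proved the structure theorem on which our upper bounds rest. They showed that, under lexicographic preferences, the equilibrium payoffs of the Prisoner's Dilemma lie on a cross formed by the two diagonals of the payoff matrix. Two devices that we use come from this work: merging states that expect different inputs, and punishing a deviation by restarting a play that begins with an unpleasant phase.

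For linear costs, \citet{cooper1996} showed that every payoff between mutual defection and mutual cooperation can be approximated by neutrally stable strategies when the cost is small. \citet{vg2019} extended this to discounting. \citet{hs2016} proved a folk theorem for mixed automata as the cost vanishes, and noted that the Abreu--Rubinstein construction gives the strictly individually rational points of the cross as limits. These results concern which payoffs can be approached. The smallest machine compatible with a given play was studied by \citet{neyman1998}, and \citet{hs2016} bound its size using blocks that occur only once. We use the same idea, but need it for every prefix of the play.

The closest work is \citet{mj2026}, whose model we adopt. Their bound on machine size, combined with the structure theorem, shows that a payoff $v$ whose cycle frequency has denominator $q\ge2$ cannot bear a cost above $(\min_i v_i-P)/(q-1)$. This already gives $O(\lambda^{-2})$ equilibrium payoffs. Our contributions are a stronger upper bound for frequent cooperation and constructions that match the upper bounds. To our knowledge, the resulting thresholds, count and convergence rate are new. Proposition~\ref{prop:unit} is a direct adaptation of their password argument.

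\section{Model and Equilibrium Concepts}

The stage game has actions $C$ and $D$. A player earns $R$ from $(C,C)$, $P$ from $(D,D)$, $T$ from playing $D$ against $C$, and $S$ from playing $C$ against $D$. We assume $T>R>P>S$ and $2R>T+S$, and write
\[
A=R-P,\qquad B=T-R,\qquad \gamma=P-S,\qquad \Delta=T-S.
\]
Implied constants may depend on the stage game. We write $z_+=\max\{z,0\}$, and a bar exchanges $C$ and $D$.

Each player chooses a Moore machine. It has finitely many states, an initial state, an output action at each state, and a transition for each state and each action of the opponent. A pair of machines eventually enters a joint cycle of state pairs. Player $i$'s \emph{game payoff} $v_i$ is their average payoff on that cycle, and their \emph{utility} is $v_i-\lambda|M_i|$, where $|M_i|$ is the number of states. Payoff profiles always refer to game payoffs. The one-state defector is $M_D$.

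\begin{definition}
A pair of machines is a Nash equilibrium (NE) if no replacement of one machine raises its owner's utility. It is a semi-perfect equilibrium (SPE) if it is an NE when restarted, with its full state sets, from any state pair on its path of play.
\end{definition}

\begin{definition}
Let $E_\lambda$ and $\Esp_\lambda$ be the sets of NE and SPE payoff profiles at cost $\lambda$. The thresholds of a profile $v$ are
\[
\Lambda(v)=\sup\{\lambda>0:v\in E_\lambda\},\qquad
\Lsp(v)=\sup\{\lambda>0:v\in \Esp_\lambda\},
\]
with $\sup\emptyset=0$.
\end{definition}

The \emph{cooperative} and \emph{exploitation diagonals} are parametrized by
\[
\vc(x)=(P+xA,\,P+xA),\qquad \ve(x)=(S+x\Delta,\,T-x\Delta),\qquad 0\le x\le1.
\]
Their only possible common point is $v^\times=\ve(1/2)$. The \emph{cross} $X$ consists of the points on either diagonal with both coordinates at least $P$. If $T+S\le2P$, it is just the cooperative diagonal. Fractions $x=a/q$ are always in lowest terms.

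\section{Threshold Results}

\subsection{Best responses and attainment of the thresholds}

We start from known facts. Parts (i) and (ii) below are due to \citet[see Theorem~$1^*$]{ar1988}. Part (iii), from \citet{mj2026}, follows by comparison with $M_D$.

\begin{lemma}[Known structure]\label{lem:known}
Consider an NE with payoff $v$ at cost $\lambda>0$.
(i) The machines have a common size $n$, and each maximizes its owner's game payoff against the other.
(ii) Neither machine repeats a state within one joint cycle. The outcomes of the cycle all lie in $\{(C,C),(D,D)\}$ or all lie in $\{(C,D),(D,C)\}$.
(iii) $\lambda(n-1)\le v_i-P$ for $i=1,2$.
\end{lemma}

Thus $E_\lambda\subseteq X$. We call a cycle of the first kind \emph{cooperative with frequency $x$} if a fraction $x$ of its outcomes are $(C,C)$. If a cycle of either kind has an outcome of frequency $a/q$, its length is a multiple of $q$, so $n\ge q$.

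\begin{lemma}[Thresholds describe the payoff set]\label{lem:mono}
For $v\ne(P,P)$ and $\lambda>0$, we have $v\in E_\lambda$ if and only if $\lambda\le\Lambda(v)$. The same holds for $\Esp_\lambda$ and $\Lsp$.
\end{lemma}
\begin{proof}
In an NE at cost $\lambda$, a replacement with $m$ states loses at least $\lambda(n-m)_+$ in game payoff, by the equilibrium condition and Lemma~\ref{lem:known}(i). The pair therefore remains an NE at every smaller cost. Since $v\ne(P,P)$ requires $n\ge2$, part (iii) makes $\Lambda(v)$ finite. If $\Lambda(v)>0$, part (iii) also leaves only finitely many pairs that are equilibria at some cost above $\Lambda(v)/2$. Each is an equilibrium on a closed set of costs, so the supremum is attained. For SPE, argue in the same way from every state pair on the path.
\end{proof}

The \emph{response graph} of a machine has its states as vertices. From each state there is one edge for each action of the responding player, leading to the next state and carrying the responder's payoff. A \emph{lasso} is a simple path from the initial state, followed by one edge back to a vertex of that path.

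\begin{lemma}[Lasso responses]\label{lem:lasso}
If a lasso has $k$ vertices, some $k$-state response earns the mean payoff of its cycle. If two of its edges carry the same action and leave states with different outputs, then $k-1$ states suffice.
\end{lemma}
\begin{proof}
Give the response one state per vertex. That state plays the action of the outgoing lasso edge and advances on observing the vertex's output. Its other transition is never used. Two such states that play the same action and use different transitions can be combined into one.
\end{proof}

\subsection{Reset machines}

All our equilibria are built from words. Let $e=e_0e_1\cdots$ be an ultimately periodic word over $\{C,D\}$, with least preperiod $s$ and least period $\ell$. Its \emph{size} is $n=s+\ell$. Let $\varphi$ be either the identity or the exchange of $C$ and $D$.

The \emph{reset machine} for $(e,\varphi)$ has states $0,\dots,n-1$ and initial state $0$. In state $k$ it outputs $\varphi(e_k)$. On observing $e_k$ it moves to $k+1$, or to $s$ if $k=n-1$. On observing $\bar e_k$ it resets to $0$.

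Let $w$ be the game payoff of a responder who plays $e$. For $k\ge1$, consider the first departure from $e$ in period $k$, namely the word
\[
y_k=e_0\cdots e_{k-2}\,\bar e_{k-1}.
\]
Let $G(k)$ be $kw$ minus the total payoff from playing $y_k$. Let $n_k$ be the least size of an ultimately periodic word beginning with $y_k$. Note that $G(k)=G(k-\ell)$ for $k>n$.

In a word of size $m$, a block that starts at a position $p\ge m$ also starts one period earlier. Hence
\begin{equation}\label{eq:first}
n_k>p\quad\text{whenever some block of $y_k$ has its first occurrence at position $p$.}
\end{equation}

\begin{lemma}[Reset criterion]\label{lem:reset}
Suppose that
\begin{equation}\label{eq:crit}
G(k)\ge\lambda k\,(n-n_k)_+\qquad\text{for }1\le k\le2n.
\end{equation}
Then no response to the reset machine has utility above $w-\lambda n$. If $s=0$, this holds from every starting state of the reset machine.
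\end{lemma}
\begin{proof}
Fix a response with $m$ states, and consider the start of play or a time just after a reset. Let $y$ be the word that the response would output from then on if each of its actions $b$ were met by $\varphi(b)$. This word has size at most $m$. The response actually plays $y$ up to and including the first position where $y$ and $e$ differ.

If $y=e$ at some such time, then $m\ge n$ and the game payoff is $w$, as required. Otherwise the play splits into consecutive stretches, in each of which the response plays some $y_k$ with $n_k\le m$. It suffices to show that $G(k)\ge\lambda k(n-m)$ for each stretch.

For $m\ge n$ this holds because \eqref{eq:crit} and periodicity give $G\ge0$ everywhere. For $m<n$, let $y$ have preperiod $s'$ and period $\ell'$. Two sequences with periods $\ell$ and $\ell'$ that agree in $\ell+\ell'$ consecutive places agree everywhere \citep{fw1965}. Thus $k-1<\max\{s,s'\}+\ell+\ell'\le2n$, and \eqref{eq:crit} applies.

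Finally, let $s=0$ and start from any state. If a reset occurs, the argument applies from that time. If none occurs, the response plays a shift of $e$, so again $m\ge n$ and its game payoff is $w$.
\end{proof}

\subsection{The threshold for partial cooperation}

For $0<x\le1$, define
\[
\theta(x)=\Bigl(1-\frac1{2x}\Bigr)_+^2,\qquad
F(x)=x\bigl(1-\theta(x)\bigr)=
\begin{cases}x,&x\le1/2,\\[2pt] 1-\dfrac1{4x},&x\ge1/2.\end{cases}
\]

\begin{proposition}[Threshold on the cooperative diagonal]\label{prop:main}
There is a constant $K$, depending only on the stage game, with the following property. If $x=a/q\in(0,1)$, $\nu=\min\{a,q-a\}$ and $\vc(x)\ne v^\times$, then
\[
\Bigl(1-\frac K{\sqrt\nu}\Bigr)\frac{(R-P)F(x)}{q}\;\le\;\Lambda(\vc(x))\;\le\;\frac{(R-P)F(x)}{q-1}.
\]
The lower bound also holds when $\vc(x)=v^\times$.
\end{proposition}

Throughout this subsection, put $\alpha=xA$ and $\beta=(1-x)A$. The \emph{loss} in a period is $P+xA$ minus the stage payoff. It is $\alpha$ at $(D,D)$ and $-\beta$ at $(C,C)$. We will use the identity
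\begin{equation}\label{eq:theta}
\alpha\,\theta(x)=\frac{(\alpha-\beta)_+^2}{4\alpha}.
\end{equation}

\begin{lemma}[Ordering the states]\label{lem:spine}
Consider an NE of size $n$ at cost $\lambda>0$ whose cycle is cooperative with frequency $x=a/q\in(0,1)$. The states of $M_2$ can be numbered $0,\dots,n-1$, with $0$ initial, so that matching $M_2$'s output leads from each $k<n-1$ to $k+1$, and from $n-1$ to some state $s$. The states $s,\dots,n-1$ are those of the joint cycle, and $\ell=n-s\ge q$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:known}(ii), the joint cycle traces a simple cycle in the response graph of $M_2$. A shortest path to it completes a lasso that earns the equilibrium payoff. By Lemma~\ref{lem:lasso}, this lasso has all $n$ vertices, and any two of its edges with the same action leave states with the same output. The cycle contains both $(C,C)$ and $(D,D)$, so every edge of the lasso matches $M_2$'s output.
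\end{proof}

The next lemma is the main step in the upper bound. It makes no assumption about how deviations are punished.

\begin{lemma}[Introduction length]\label{lem:barrier}
In the setting of Lemma~\ref{lem:spine},
\[
\alpha s+\beta j\ge\lambda j(n-j)\qquad\text{for every integer }0\le j\le n.
\]
\end{lemma}
\begin{proof}
For $0\le k\le n$, let $H(k)$ be the total loss from matching $M_2$ in states $0,\dots,k-1$. Then $H(0)=0$ and $H(n)=H(s)\le\alpha s$. Put
\[
\Psi(k)=H(k)-\lambda k(n-k).
\]
We claim that $\Psi\ge H(n)-\alpha s$ everywhere. The lemma follows by taking $k=n-j$, because $H(n-j)\le H(n)+\beta j$.

Let $k$ be the smallest minimizer of $\Psi$. If $k=0$, the claim holds, so assume $k\ge1$. No $p<k$ can satisfy
\begin{equation}\label{eq:back}
H(k)-H(p)\ge\lambda(k-p)(n-k),
\end{equation}
since this would give $\Psi(k)-\Psi(p)\ge\lambda p(k-p)\ge0$.

If state $k-1$ output $D$, then \eqref{eq:back} would hold with $p=k-1$, because $\alpha\ge\lambda(n-1)$. So state $k-1$ outputs $C$. Defecting there gains $B$ and sends $M_2$ to some state $p$. There are three cases.

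\emph{Case 1: $p<k$.} Matching until state $k-1$ and then defecting gives a lasso with $k$ vertices. Its cycle has length $k-p$ and total loss $H(k)-H(p)-B$. This response saves $n-k$ states, so equilibrium implies \eqref{eq:back}. The case is impossible.

\emph{Case 2: $p\ge k$ and $k-1<s$.} Defecting at state $k-1$ and matching elsewhere gives a lasso with the original cycle. It plays $D$ at a $C$-state, and also at a $D$-state of the cycle. By Lemma~\ref{lem:lasso}, fewer than $n$ states earn the equilibrium payoff. This case is also impossible.

\emph{Case 3: $p\ge k$ and $k-1\ge s$.} Put $d=p-k$ and $r=n-p$. Defecting at state $k-1$ and matching elsewhere gives a lasso with $n-d$ vertices. Its cycle has length $\ell-d$ and total loss $H(k)-H(p)-B$. Equilibrium gives $H(k)-H(p)\ge B+\lambda d(\ell-d)$, and therefore
\[
\Psi(k)-\Psi(p)\ge B+\lambda d(\ell-d+n-k-p)=B-\lambda d(s-2r).
\]
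As $k$ is a minimizer, $s-2r>0$. Both $\lambda d$ and $\lambda p$ are at most $\lambda(n-1)\le\alpha$, and $H(p)\ge H(n)-\alpha r$. Hence $\Psi(p)\ge H(n)-2\alpha r$, and
\[
\Psi(k)\ge H(n)-2\alpha r-\alpha(s-2r)=H(n)-\alpha s.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
\emph{Necessity.} Since $\vc(x)\ne v^\times$, an NE with this payoff has a cooperative cycle of frequency $x$. Put $c=\lambda(n-1)\le\alpha$. If $c>\beta$, apply Lemma~\ref{lem:barrier} with $j=\lceil(c-\beta)/(2\lambda)\rceil$. Then $\lambda(n-j)-\beta\ge(c-\beta)/2$, so $\lambda s\ge(c-\beta)^2/(4\alpha)$.

The function $f(c)=c-(c-\beta)_+^2/(4\alpha)$ has slope at least $1/2$ on $[0,\alpha]$. Whether or not $c>\beta$, identity \eqref{eq:theta} now gives
\begin{equation}\label{eq:chain}
\lambda(q-1)\le\lambda(\ell-1)=c-\lambda s\le f(c)\le f(\alpha)=AF(x).
\end{equation}

\emph{Sufficiency.} We would like to play all the defections first and all the cooperation afterwards. A long run of $C$'s, however, can be imitated by a single state. We prevent this by altering a sparse set of letters with distinct spacings.

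Put $\varepsilon=(66+2B/A)/\sqrt\nu$ and $K=8(66+2B/A)$. We may assume $\varepsilon\le1/8$, since otherwise the lower bound is negative. In particular, $\sqrt\nu\ge528$. Write $\theta=\theta(x)\le1/4$ and $L=\lceil q/\sqrt\nu\rceil$. Call the positions
\[
t_i=iL+i(i-1)/2,\qquad i\ge1,
\]
\emph{markers}. Among the three smallest integers that are at least $q(\theta+\varepsilon)/(1-\theta-\varepsilon)$, choose $s$ so that neither $s-1$ nor $s+q-1$ is a marker. Each requirement excludes at most one choice. Set
\[
n=s+q,\qquad \lambda=(1-\varepsilon)\alpha/n.
\]
Then $s\ge(\theta+\varepsilon)n$ and $n\le q/(1-\theta-\varepsilon)+3\le2q$. Consequently,
\[
\lambda\ge\frac{(1-\varepsilon)\alpha(1-\theta-\varepsilon)}{q+3}\ge(1-8\varepsilon)\frac{AF(x)}q.
\]
It remains to construct an NE at this cost.

\emph{Step 1: the word.} Let $J$ be the number of markers below $n$. Then $J\le n/L\le2\sqrt\nu\le L$. We also have $J<\nu$ and $L\le2q/\sqrt\nu<n/8$.

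For an integer $z$ with $|z-(n-a)|\le J$, take the word $D^zC^{n-z}$ and reverse the action at every marker. Since $J<\nu$, we have $s<z<n$. The number of $C$'s in positions $s,\dots,n-1$ is at least $a$ for the smallest such $z$ and at most $a$ for the largest. It changes by one at each step, so we can fix $z$ for which it equals $a$.

Let $e$ begin with these $n$ letters and then repeat the last $q$ of them forever. Its least period is $q$, because $a/q$ is in lowest terms. Its least preperiod is $s$, because $e_{s-1}=D$ and $e_{n-1}=C$. Two copies of the reset machine for $(e,\mathrm{id})$ have $n$ states each and yield $\vc(x)$. We verify \eqref{eq:crit}.

\emph{Step 2: departures save few states.} We claim that no block of length $12L$ occurs twice in $e_0\cdots e_{n-1}$. Given two occurrences, cut the block wherever either occurrence crosses the switch at $z$. One of the at most three pieces has length at least $4L$. On this piece, each occurrence is constant apart from its markers.

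The two constants are equal, since three consecutive positions contain at most one marker. The markers therefore appear at the same offsets. Every $2L$ consecutive positions below $n$ contain a marker, so the piece contains two consecutive markers. Their distance $t_{i+1}-t_i=L+i$ determines their location. The two occurrences thus coincide, proving the claim.

Apply \eqref{eq:first} to the last $12L$ of the first $\min\{k-1,n\}$ letters of $y_k$. This gives
\begin{equation}\label{eq:save}
n-n_k\le(n-k)_++12L,
\end{equation}
which is also trivially true if there are fewer than $12L$ such letters.

\emph{Step 3: departures lose enough payoff.} Let $H(k)$ be the total loss in the first $k$ periods when both players follow $e$. Define $H^0$ likewise for the word that begins with $D^{n-a}C^a$ and repeats its last $q$ letters. Then
\[
H^0(k)=\min\{\alpha k,\ \alpha s+\beta(n-k)\}\quad(k\le n),\qquad H^0(k)\ge\alpha s\quad(k\ge n).
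\]
We have $\alpha k\ge\lambda k(n-k)+\varepsilon\alpha k$. By \eqref{eq:theta}, $(\alpha/n)j(n-j)-\beta j\le\theta\alpha n$ for all $j\ge0$. Together with $s\ge(\theta+\varepsilon)n$, these inequalities give
\[
H^0(k)\ge\lambda k(n-k)_++\varepsilon\alpha k/2\qquad(1\le k\le2n).
\]

For $k\le n$, the two words differ in at most $9k/L$ of their first $k$ positions. Indeed, at most $k/L$ of these positions are markers. Moving the switch affects at most $J\le n/L$ further positions, all at least $n/8$, because $a=x(n-s)\le F(x)n\le3n/4$. Each difference changes the loss by $A$, so $H(k)\ge H^0(k)-9Ak/L$. This bound extends to $k>n$, since $H-H^0$ has period $q$ from $s$ onwards.

Finally, $G(k)=H(k)+\gamma$ if $e_{k-1}=D$, and $G(k)=H(k)-B$ if $e_{k-1}=C$. The second case requires $k>L$. Using $1/L\le\sqrt\nu/q\le\alpha/(A\sqrt\nu)$, we obtain for $k\le2n$
\[
\frac{G(k)}k-\lambda(n-k)_+\ge\frac{\varepsilon\alpha}2-\frac{9A+B}L\ge\frac{24\alpha}{\sqrt\nu}\ge12\lambda L.
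\]
With \eqref{eq:save}, this proves \eqref{eq:crit}. Lemma~\ref{lem:reset} shows that the pair is an NE.
\end{proof}

The proportions in this construction are forced.

\begin{proposition}[Equilibria near the threshold]\label{prop:anatomy}
Consider a sequence of NE, at costs $\lambda>0$, with cooperative cycles of frequencies $x=a/q$. Suppose that $q\to\infty$, $x\to x_*\in(0,1)$ and $\lambda q\to AF(x_*)$. Then each player's utility tends to $P$, and the fraction of states outside the cycle tends to $\theta(x_*)$.
\end{proposition}
\begin{proof}
The two ends of \eqref{eq:chain} have the same limit. Since $f$ has slope at least $1/2$, it follows that $c\to Ax_*$, and then $\lambda s\to Ax_*\theta(x_*)$. As $\lambda\to0$, also $\lambda n\to Ax_*$. Hence $P+xA-\lambda n\to P$ and $s/n\to\theta(x_*)$.
\end{proof}

A large denominator alone does not make the upper bound of Proposition~\ref{prop:main} sharp. With numerator $a=1$, the threshold has order $q^{-2}$.

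\begin{proposition}[Rare cooperation]\label{prop:unit}
Every NE of size $n$ at cost $\lambda>0$ with a cooperative cycle of frequency $x\in(0,1)$ satisfies
\begin{equation}\label{eq:rare}
xA\ge\frac{T-P}n+\lambda(n-1).
\end{equation}
Conversely, if $x=1/q$ with $q\ge2$, and \eqref{eq:rare} holds for some integer $n\ge q$, then $\vc(x)\in E_\lambda$.
\end{proposition}
\begin{proof}
\emph{Necessity.} In the numbering of Lemma~\ref{lem:spine}, playing $D$ at a $D$-state follows the lasso, whose cycle contains a $C$-state. So the cycle that $M_2$ enters against $M_D$ contains a $C$-state, and it has length at most $n$. Thus $M_D$ earns at least $P+(T-P)/n$, which gives \eqref{eq:rare}.

\emph{Sufficiency.} Use two reset machines for $e=D^{n-1}C(D^{q-1}C)^\infty$ and $\varphi=\mathrm{id}$. This word has size $n$. For $k<n$ we have $G(k)=\alpha k+\gamma$, while $G(n)=\alpha n-(T-P)$. By \eqref{eq:rare}, $G(k)\ge\lambda k(n-1)$ for all $k\le n$. For $k>n$, periodicity gives $G(k)\ge0$, and \eqref{eq:first} applied to the first $C$ gives $n_k\ge n$. Hence \eqref{eq:crit} holds.
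\end{proof}

\subsection{The threshold for exploitation cycles}

The obvious exploitation cycle has player 1 repeat $C^{q-a}D^a$. Against the corresponding reset machine, player 1 can replace the whole run of $D$'s by one state that defects until the opponent does. This saves $a-1$ states and loses only $O(1/q)$ in game payoff. When $a$ is proportional to $q$, such machines bear a cost of only $O(q^{-2})$. A different arrangement of the same outcomes reaches order $1/q$, even in SPE.

\begin{proposition}[Threshold on the exploitation diagonal]\label{prop:exploit}
Suppose $T+S>2P$. There is $\rho_0>0$, depending only on the stage game, such that whenever $v=\ve(a/q)$ has $\rho:=\min_iv_i-P>0$,
\[
\frac{\min\{\rho,\rho_0\}}{q+1}\le\Lsp(v)\le\Lambda(v)\le\frac\rho{q-1}.
\]
In particular, both thresholds equal $(1+O(1/q))\rho/q$ when $\rho\le\rho_0$.
\end{proposition}
\begin{proof}
\emph{Necessity.} Every NE with payoff $v$ has $n\ge q$. This includes $v=v^\times$, where $q=2$. Lemma~\ref{lem:known}(iii) gives the upper bound.

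\emph{Sufficiency.} By symmetry, assume $x_0<x=a/q\le1/2$, where $x_0=\gamma/\Delta$. Then $\rho=v_1-P$ and $v_2\ge(T+S)/2$.

We will choose a word $UV$ of length $q$ with $a$ letters $D$, where $U$ begins with $C$ and $V$ begins with $D$. Let $\varphi$ exchange the actions. Player 1 faces the reset machine for $(UV)^\infty$, started at $0$. Player 2 faces the reset machine for $(\bar V\bar U)^\infty$, started at $|V|$. Both machines have $q$ states, no reset occurs, and the payoff is $v$. Since $s=0$, the pair is an SPE if \eqref{eq:crit} holds for both words.

For player $i$, let $H(k)$ be $kv_i$ minus the total payoff from the first $k$ letters of their word $e$. Then
\begin{equation}\label{eq:G}
G(k)=\begin{cases}H(k-1)+v_i-P,&e_{k-1}=C,\\ H(k)+B,&e_{k-1}=D.\end{cases}
\end{equation}
Player 1 loses $x\Delta$ at each $C$ and gains $(1-x)\Delta$ at each $D$. In each period, player 2's loss is the negative of player 1's.

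For $U=C^{q-a}$ and $V=D^a$, both players have $H\ge0$, and hence $G>0$. So \eqref{eq:crit} holds at some positive cost. By decreasing $\rho_0$ we can therefore cover any finite set of fractions, and we assume from now on that $q$ is large.

\emph{Step 1: the word.} Put $g=\lceil2\Delta/\gamma\rceil\ge5$. Let $t\ge1$ be the largest integer with $2^t\le x_0q/(64g)$. Define the concatenations, in decreasing order of $i$,
\[
U_0=\prod_{i=t}^{0}D\,C^{g2^i},\qquad V_0=\prod_{i=t'}^{0}CD\,(CDD)^{2^i}.
\]
Each factor of $V_0$ has an odd number of $D$'s. We can thus choose $t'\in\{t,t+1\}$ so that the number of $D$'s in $U_0V_0$ has the parity of $a$. Set
\[
U=C^hU_0,\qquad V=DD\,(CDD)^{h'}V_0,
\]
where $h'$ makes the total number of $D$'s equal to $a$, and $h$ makes the length equal to $q$. Since $|U_0V_0|\le8g2^t\le a/8$ and $q\ge2a$, we have $7a/16\le h'+1\le a/2$ and $h\ge3a/8$. In particular, $h>g2^t$ and $h'>2^{t'}$.

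\emph{Step 2: losses.} Every prefix or suffix of $U$ has at least $g$ times as many $C$'s as $D$'s. Player 1 therefore loses at least $\gamma/4$ per letter on it. In $V$, every block $CD$ lies between two blocks $CDD$. So in every prefix or suffix of $V$, the $D$'s outnumber the $C$'s by at least a fifth of the length. As $x\le1/2$, player 1 gains at least $\Delta/10$ per letter on it.

Since $H(q)=0$, both players have $H(k)\ge(\gamma/10)\min\{k,q-k\}$ for $0\le k\le q$. With $c_1=\min\{\gamma/10,B\}$, equation \eqref{eq:G} gives
\begin{equation}\label{eq:Glow}
G(1)=v_i-P,\qquad G(k)\ge c_1\min\{k-1,q-k+1\}\quad(2\le k\le q).
\end{equation}

\emph{Step 3: savings.} For $1\le i\le t$, the word $U$ contains $DC^{g2^i}D$, and $V$ contains $CD(CDD)^{2^i}CDC$. Each of these blocks occurs only once in the cyclic word $UV$. For the first, the $C$-runs longer than one have the distinct lengths $h,g2^t,\dots,g$. For the second, the maximal groups of successive $D$-runs of length two have the distinct sizes $h'+1,2^{t'},\dots,1$. Each block starts within the last $4g2^i$ letters of $U$ or $V$, respectively, and is followed there by at least $2^i$ letters.

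Given $k$, put $j=\max\{q-k+1,1\}$ and take the least $i\ge1$ with $2^i\ge j$. If $i\le t$, then for either player $y_k$ contains the corresponding unique block, and \eqref{eq:first} gives $q-n_k\le4g2^i\le8gj$. If $i>t$, then $j>2^t>x_0q/(128g)$. In both cases, with $K'=128g/x_0$,
\begin{equation}\label{eq:save2}
q-n_k\le K'\max\{q-k+1,1\}.
\end{equation}

\emph{Step 4: the criterion.} Take
\[
0<\rho_0\le\min\Bigl\{\frac{c_1}{2K'},\ \frac{(T+S)/2-P}{K'}\Bigr\},\qquad \lambda=\frac{\min\{\rho,\rho_0\}}{q+1}.
\]
For $k=1$, condition \eqref{eq:crit} follows from $v_i-P\ge\lambda q$. For $2\le k\le q$, inequality \eqref{eq:save2} and the trivial bound $q-n_k\le q$ give
\[
k(q-n_k)_+\le K'q\min\{k-1,q-k+1\},
\]
so \eqref{eq:Glow} suffices. For $q+2\le k\le2q$, we have $G(k)=G(k-q)\ge c_1$ and $k(q-n_k)_+\le2qK'$.

It remains to treat $k=q+1$, where $G(k)=v_i-P$. For player 2, we have $v_2-P\ge K'\rho_0\ge\lambda(q+1)K'$. For player 1, the word $y_{q+1}=UVD$ ends with its only occurrence of $DDD$. By \eqref{eq:first}, $n_{q+1}\ge q-1$, and \eqref{eq:crit} follows from $\rho\ge\lambda(q+1)$.
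\end{proof}

\subsection{The number of equilibrium payoffs}

\begin{proposition}[Counting the surviving payoffs]\label{prop:count}
As $\lambda\to0$,
\[
\#\{v\in E_\lambda:v_1=v_2\}\sim\frac{29-24\ln2}{16\pi^2}\Bigl(\frac{R-P}\lambda\Bigr)^2.
\]
If $T+S\le2P$, these are all the NE payoffs. If $T+S>2P$, then both $|E_\lambda|$ and $|\Esp_\lambda|$ are $\Theta(\lambda^{-2})$.
\end{proposition}
\begin{proof}
We use the standard count of Farey fractions: a fixed interval $I\subseteq[0,1]$ of positive length contains $(3/\pi^2+o(1))|I|Q^2$ reduced fractions with denominator at most $Q$.

Ignore the points $(P,P)$, $(R,R)$ and $v^\times$, and fix $\delta>0$. For $x=a/q\in[\delta,1-\delta]$ we have $\nu\ge\delta q$. Proposition~\ref{prop:main} then gives $\Lambda(\vc(x))=(1+o(1))AF(x)/q$, uniformly as $q\to\infty$. Divide $[\delta,1-\delta]$ into short intervals and apply Lemma~\ref{lem:mono}. The number of these $x$ with $\vc(x)\in E_\lambda$ is
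\[
(1+o(1))\,\frac3{\pi^2}\,\frac{A^2}{\lambda^2}\int_\delta^{1-\delta}F(x)^2\,dx.
\]
Every surviving fraction has $q\le1+A/\lambda$, so those outside $[\delta,1-\delta]$ contribute $O(\delta\lambda^{-2})$. Let $\delta\to0$ and use
\[
\int_0^1F(x)^2\,dx=\frac1{24}+\Bigl(\frac12-\frac{\ln2}2+\frac1{16}\Bigr)=\frac{29-24\ln2}{48}.
\]

If $T+S\le2P$, every point of $X$ is symmetric. Otherwise, Proposition~\ref{prop:exploit} bounds the denominators on the exploitation diagonal by $O(1/\lambda)$, so $|E_\lambda|=O(\lambda^{-2})$. On a fixed short interval around $x=1/2$, the same proposition supplies an SPE for every fraction whose denominator is at most a small constant times $1/\lambda$. Hence $|E_\lambda|\ge|\Esp_\lambda|=\Omega(\lambda^{-2})$.
\end{proof}

\subsection{The rate of convergence to the cross}

Evenly spaced payoffs in this number would leave gaps of order $\lambda^2$. The actual distance to the cross is much larger, because of a gap next to mutual defection.

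\begin{proposition}[Sharp convergence rate]\label{prop:rate}
As $\lambda\to0$, the Hausdorff distance between $E_\lambda$ and $X$ in the maximum norm is $(1+o(1))\sqrt{(T-P)\lambda}$.
\end{proposition}
\begin{proof}
Put $\omega=\sqrt{(T-P)\lambda}$, and recall that $(P,P)\in E_\lambda\subseteq X$.

\emph{Lower bound.} By \eqref{eq:rare}, a cooperative cycle of frequency $x\in(0,1)$ has $xA\ge2\omega-\lambda$. When $T+S>2P$, the exploitation diagonal lies at a fixed positive distance from $(P,P)$. For small $\lambda$, the point $(P+\omega,P+\omega)\in X$ is therefore at distance at least $\omega-\lambda$ from $E_\lambda$.

\emph{Upper bound on the cooperative diagonal.} Suppose $q\ge2$ and $A/q\ge2\omega$. Then $n=\lceil\sqrt{(T-P)/\lambda}\,\rceil$ is at least $q$ and satisfies \eqref{eq:rare} for $x=1/q$. So $\vc(1/q)\in E_\lambda$. The lowest of these payoffs is $P+2\omega+O(\lambda)$, and every point below it is within $\omega+O(\lambda)$ of $E_\lambda$. From there up to $x=\lambda^{1/3}$, consecutive unit fractions differ by $O(\lambda^{2/3})=o(\omega)$.

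For larger $x$, choose a prime $q\in[\lambda^{-3/5},2\lambda^{-3/5}]$, and let $\lambda^{1/3}q\le a\le q-4K^2$. For small $\lambda$ we have $\nu\ge4K^2$. Since $F(x)\ge3x/4$, Proposition~\ref{prop:main} gives
\[
\Lambda(\vc(a/q))\ge\frac{3A\lambda^{1/3}}{8q}\ge\frac{3A}{16}\lambda^{14/15}\ge\lambda.
\]
These payoffs cover the rest of the diagonal to within $O(\lambda^{3/5})=o(\omega)$.

\emph{Upper bound on the exploitation diagonal.} Assume $T+S>2P$. By symmetry it suffices to cover $x\in[x_0,1/2]$, where $x_0=\gamma/\Delta$. Put $\eta=\sqrt{\lambda/(2\Delta)}$. Since $\Delta<2(T-P)$, we have $\Delta\eta<\omega$. It is thus enough to find a surviving fraction within $(1+o(1))\eta$ of each point.

By Proposition~\ref{prop:exploit}, for small $\lambda$ a fraction $x\le1/2$ with denominator $q\le1/\eta$ survives if
\begin{equation}\label{eq:survive}
x-x_0\ge2\eta^2(q+1).
\end{equation}
Recall that consecutive Farey fractions of order $Q$, with denominators $q$ and $q'$, differ by $1/(qq')$ and satisfy $q+q'>Q$.

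Take $Q=\lfloor1/(2\eta)\rfloor-1$. All fractions of order $Q$ in $[x_0+\eta,1/2]$ satisfy \eqref{eq:survive}, and $1/2$ is one of them. Consecutive fractions inside $(0,1)$ have $q,q'\ge2$, so they differ by at most $1/(2Q-2)=(1+o(1))\eta$. This covers $[x_0+\eta,1/2]$. It remains to find one survivor in $[x_0,x_0+\eta]$.

If $x_0=a_0/q_0$ is rational, then $q_0\ge3$. Choose the least $q\ge1/(q_0\eta)$ for which $aq_0-a_0q=1$ has an integer solution $a$. Then $q=1/(q_0\eta)+O(1)$. The difference $a/q-x_0=1/(qq_0)$ is at most $\eta$ and asymptotic to $\eta$, whereas $2\eta^2(q+1)\le(2/3+o(1))\eta$. So \eqref{eq:survive} holds.

If $x_0$ is irrational, take $Q'=\lfloor1/(4\eta)\rfloor-1$. Any fraction of order $Q'$ in $[x_0+\eta/2,x_0+\eta]$ satisfies \eqref{eq:survive}. If there were none, the two consecutive fractions enclosing this interval would have $qq'<2/\eta$ and $\max\{q,q'\}>Q'/2$. One of them would have denominator at most $17$ and lie within $\eta+1/Q'=O(\eta)$ of $x_0$. This is impossible for small $\eta$.
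\end{proof}

\section{Limitations and Future Directions}

On the exploitation diagonal, we have determined the leading constant of the threshold only when the poorer player's surplus is at most $\rho_0$. For larger surplus, we do not know whether $q\Lambda$ and $q\Lsp$ have limiting profiles like $F$, or whether they agree. For this reason, when $T+S>2P$ we have the order of $|E_\lambda|$ but not its leading constant. On the cooperative diagonal, the constant remains open when $\min\{a,q-a\}$ stays bounded, except for the case $a=1$ covered by Proposition~\ref{prop:unit}. All our results concern pure choices of deterministic machines under long-run average payoffs. Under discounting, the long introductions of Proposition~\ref{prop:anatomy} would also cost game payoff, and it would be interesting to know how this changes the thresholds.

\end{document}
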